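# On the Price of Client Re-sampling in Non-convex Federated Learning with Local Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive federated learning with local gossip averaging (AFGA; Wang & Chen, 2024) re-samples $M$ of $N$ clients at every local step and lets all clients gossip. Its guarantee requires the mixing parameter to satisfy $\rho\le M/(M+N)$, and its noise-free term does not improve with the number $I$ of local steps per round. We determine how far this term can be improved when noise and heterogeneity are small compared with the accuracy $\varepsilon$, $\rho$ is bounded away from $1$, and $I\gtrsim\rho\sqrt{N/M}+\log N$. For $L$-smooth objectives with initial gap $\Delta_f$, tuned AFGA finds an $\varepsilon$-stationary point in $O\big((1+\rho\sqrt{N/M})L\Delta_f/\varepsilon^2\big)$ local steps. We show that the factor $\rho\sqrt{N/M}$ is necessary on bounded-degree expanders and on worst-case mixing matrices. The lower bound holds with probability $9/10$ for all large $\Delta_f$, any positive noise level, any fixed momentum, any server learning rate, and any local learning rate below an arbitrary fixed cap. Its main ingredient is a three-dimensional non-convex function that turns mean-square instability into permanent failure, even at learning rates that are stable on convex quadratics. Finally, a clipped variant reduces $\sqrt{N/M}$ to $\log(N/M)$, which is optimal among zero-respecting methods on bounded-degree expanders.

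## 1 Introduction

Federated methods let clients take many local steps between contacts with the server. In AFGA (Wang & Chen, 2024), a fresh set of $M$ clients computes gradients at each local step, after which all $N$ clients average with their neighbors. Under the condition $\rho\le M/(M+N)$, Wang and Chen bound the average squared gradient norm after $R$ rounds by
$$O\big(1/\sqrt{RIM}\big)+O(1/R)+\widetilde O(R^{-3/2}).$$
The noise part of the first term is optimal for $RIM$ stochastic gradients (Arjevani et al., 2023). The second term dominates when noise and heterogeneity are small, and it shows no benefit from local steps.

Improving it is a question about learning rates. Only a fraction $M/N$ of the clients moves at each step. To keep the network average moving, active clients must use a rate far above $1/L$ and rely on idle neighbors to absorb the overshoot. Second-moment calculations put a ceiling on this rate. However, second moments can blow up because of events that almost never occur, and on convex quadratics AFGA can converge almost surely far above the ceiling (Remark 4.8).

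In this work, we show that the ceiling is a real obstruction for non-convex objectives. Our contributions are as follows.

- We construct a non-convex function that stores the effect of rare bursts. Without server momentum, mean-square instability on a single quadratic implies that a linear server, with probability arbitrarily close to one, never reaches an $\varepsilon$-stationary point of this function. The noise may be arbitrarily small, provided the initial gap is large. A version of the result holds with momentum.

- We deduce a lower bound for AFGA, including its AMSGrad server, and prove a matching upper bound in the regime described in the abstract. In that regime, the worst-case condition for a full speedup in $I$ is $\rho\lesssim\sqrt{M/N}$.

- We show that the barrier belongs to AFGA and not to re-sampling. On bounded-degree expanders, in the same regime, a clipped variant pays only $\log(N/M)$, and no zero-respecting method pays less.

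## 2 Related Work

**Federated learning with gossip.** Koloskova et al. (2020) give a general mean-square analysis of gossip SGD, and our upper bound follows their consensus-error technique. Wang & Chi (2023) and Rodio et al. (2025) combine gossip with a server. Zehtabi et al. (2025) allow sporadic gradient computations. The closest results on learning rates are those of Vogels et al. (2022), who show that gossip permits larger rates and compute exact second moments for random quadratics, and Tiglea et al. (2024), who study mean-square stability under random node sampling. Such thresholds do not by themselves exclude convergence with high probability.

**Stability and heavy tails.** A random linear recursion can be almost surely stable and still have heavy tails (Kesten, 1973). This mechanism is known for SGD (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021) and decentralized SGD (Gürbüzbalaban et al., 2022). It is also known that heavy-tailed jumps move iterates between basins (Şimşekli et al., 2019), and that clipping controls heavy tails (Zhang et al., 2020). We use all three ideas. To our knowledge, the construction that converts mean-square instability into pathwise non-convex failure is new.

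**Lower bounds.** Section 5 uses the zero-chain of Carmon et al. (2020). It bounds progress by the depth of a dependency graph, as in Woodworth et al. (2018) and Lu & De Sa (2021), except that here the graph is random.

## 3 Proposed Construction

### 3.1 Preliminaries

We minimize $f=\frac1N\sum_i f_i$, and call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. Throughout, $p=M/N\le1/2$. The mixing matrix $W$ is doubly stochastic. With $J=\mathbf 1\mathbf 1^\top/N$, define
$$\rho=\|W-J\|_2<1,\qquad \rho_-=\min_j\|(W-J)e_j\|\le\rho .$$
If every column of $W$ has at most $D$ nonzero entries, then $\rho_-^2\ge1/D-1/N$.

**Local phase.** In round $r$, every row of $X_{r,0}$ equals the server model $x_r$, and
$$X_{r,t+1}=W\big(X_{r,t}-\eta_l\,\Pi_{r,t}G_{r,t}\big),\qquad t=0,\dots,I-1. \tag{1}$$
Here $G_{r,t}$ stacks the stochastic gradients, and $\Pi_{r,t}$ is the diagonal indicator of a uniform $M$-subset. The server receives $\Delta_r=\frac1M\sum_{i\in S_r}(x^i_{r,I}-x_r)$ for another uniform $M$-subset $S_r$. All subsets are independent. The *iterates of round $r$* are the local models $x^i_{r,t}$ and their averages $\bar x_{r,t}$, for $0\le t\le I$. They include $x_r$.

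**Server.** AFGA sets
$$m_r=\beta m_{r-1}+(1-\beta)\Delta_r,\qquad x_{r+1}=x_r+\eta\, m_r/\sqrt{\hat v_r+\epsilon_0},$$
where $m_0=0$, $\beta\in[0,1)$, $\epsilon_0>0$, and $\hat v_r$ is the AMSGrad second moment with parameter $\beta_2$. Taking $\beta_2=1$ gives $\hat v_r=0$ and the *linear server*
$$x_{r+1}=x_r+\beta(x_r-x_{r-1})+\tilde s\,\Delta_r,\qquad x_0=x_1, \tag{2}$$
with $s=\eta/\sqrt{\epsilon_0}$ and $\tilde s=(1-\beta)s$. The case $\beta=0$, $s=1$ is the *averaging server*.

**Round multiplier.** Define the random polynomials
$$P(z)=\frac1M\sum_{i\in S_r}\big[W(\mathrm{Id}-z\Pi_{r,I-1})\cdots W(\mathrm{Id}-z\Pi_{r,0})\mathbf 1\big]_i,\qquad a(z)=1+\beta-\tilde s\,(1-P(z)).$$
On $f_i(y)=hy^2/2$, the linear server gives $y_{r+1}=a_ry_r-\beta y_{r-1}$, where the $a_r$ are independent copies of $a(\eta_lh)$. We write $\|a\|_2=(\mathbb E a^2)^{1/2}$.

### 3.2 The Ratchet Function

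Let $\Theta(w)=0$ for $w\le0$, and let $\Theta'(w)$ be the distance from $w>0$ to the set $\{2^k:k\in\mathbb Z\}$. Then $\Theta'$ is $1$-Lipschitz, it vanishes at the powers of two, and $\Theta(2^k)=4^k/12$. For $L=1$, $\lambda=4\varepsilon$ and a small $\delta>0$, put
$$H(w)=\Delta_f+\delta\,\Theta(w),\qquad \Psi(y,w)=\frac{wy^2}{\sqrt{y^2+w^2}},\qquad \Psi(0,0)=0,$$
$$f(u,y,w)=\frac h2y^2-\delta\,\Psi(y,w)+\sqrt{H(w)^2+\lambda^2u^2}-\lambda u. \tag{3}$$

**The slope.** The coordinate $u$ descends a slope of height $H(w)$. The gradient norm exceeds $\varepsilon$ as long as $\lambda u\le H(w)$. In $r$ rounds, $u$ travels $O(r)$.

**The amplifier.** The coordinate $y$ lies in a quadratic well. If the round multiplier is mean-square unstable, $y$ reaches size $B$ in about $B^\theta$ rounds, for some $\theta<2$.

**The ratchet.** A burst of size $B$ in $y$ pushes $w$ up to order $B$, and $w$ never falls back through a power of two. This raises the slope to height of order $B^2$.

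*Remark* 3.1. The slope therefore gains height $B^2$ in time $B^\theta$, faster than the algorithm can descend it. Smoothness makes height quadratic in distance, which is why the second moment is the critical one.

## 4 Convergence Analysis

**Assumption 4.1.** Each $f_i$ is $L$-smooth, and $f(x_1)-\inf f\le\Delta_f$.

**Assumption 4.2.** Given the past and the sampled sets, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 4.3.** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

These are the assumptions of Wang & Chen (2024), without their bound on the gradients (see Remark 4.9). We begin with the upper bound. Let $\nu^2=\sigma^2+\sigma_g^2$, $\gamma=p\eta_l$ and
$$\chi=\frac1{1-\rho}+\rho\sqrt{\frac{N}{M(1-\rho)}}.$$

**Theorem 4.4** (Upper bound). *Under Assumptions 4.1–4.3, if $I\ge\chi$ and $\gamma\le1/(32L\chi)$, then AFGA with the averaging server satisfies*
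$$\frac1{RI}\sum_{r\le R,\,t<I}\mathbb E\|\nabla f(\bar x_{r,t})\|^2\le\frac{4\Delta_f}{\gamma RI}+\frac{8L\gamma\nu^2}{M}\Big(1+\frac{\chi^2}I\Big)+12(\gamma L\chi)^2\nu^2 .$$
*For $\gamma=1/(32L\chi)$, the right side is at most $128\chi L\Delta_f/(RI)+\nu^2$.*

No condition beyond $\rho<1$ is needed. When $I\ge\chi^2$, tuning $\gamma$ recovers the leading term $\sqrt{L\Delta_f\nu^2/(RIM)}$. The next two theorems are the main results.

**Theorem 4.5** (Mean-square instability causes failure). *Consider a linear server, and suppose that $\|a(\eta_lh)\|_2>1+3\sqrt\beta$ for some $h\in(0,L)$. Let $\varepsilon,\sigma>0$ and $\alpha\in(0,1)$. For all sufficiently large $\Delta_f$, there is an instance on $\mathbb R^3$ with identical clients, satisfying Assumptions 4.1–4.3, on which with probability at least $1-\alpha$ no iterate of any round is $\varepsilon$-stationary.*

For $\beta=0$, the hypothesis is exactly mean-square instability on one quadratic. For the averaging server with $4^I\ge8M$, it holds whenever $\eta_lL>3\sqrt{N/M}/\rho_-$ (Lemma E.2).

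**Theorem 4.6** (Lower bound for AFGA). *Fix $W$, $M$ and $I$ with $4^I\ge8M$. Fix $L,\varepsilon,\sigma,\eta_{\max}>0$ and $\beta\in[0,1)$. There is a $\Delta_0$ with the following property. For every $\Delta_f\ge\Delta_0$, every $\eta_l\le\eta_{\max}$ and all $\eta,\beta_2,\epsilon_0$, there is an instance with identical clients, satisfying Assumptions 4.1–4.3, on which with probability at least $9/10$ no iterate of the first*
$$R_0=c\,(1-\beta)\,\frac{L\Delta_f}{\varepsilon^2}\,\min\Big\{1,\ \frac{\rho_-}{I}\sqrt{\frac NM}\Big\}$$
*rounds is $\varepsilon$-stationary. Here $c>0$ is an absolute constant.*

The learning rates may be tuned to $\Delta_f$ and to the horizon, because $\Delta_0$ does not depend on them.

**Corollary 4.7.** *Suppose that $\rho\ge\sqrt{M/N}$, and that $1-\rho$ and $\rho_-/\rho$ are bounded below by positive constants. Suppose also that $I\ge\chi$, $4^I\ge8M$, $0<\sigma\le\nu\le\varepsilon/2$ and $\eta_{\max}\ge N/(ML)$. For all large $\Delta_f$, the worst-case number of local steps that tuned AFGA needs to produce an $\varepsilon$-stationary iterate with probability $1/2$ is*
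$$RI=\Theta\big(\rho\sqrt{N/M}\cdot L\Delta_f/\varepsilon^2\big).$$
*The upper bound is attained with $\beta=0$. A fixed $\beta>0$ gains at most a factor $O(1/(1-\beta))$.*

This follows from Theorem 4.4, Markov's inequality and Theorem 4.6. The ratio $\rho_-/\rho$ is bounded below for bounded-degree expanders, and for $W=(1-\rho)J+\rho\,\mathrm{Id}$ at every value of $\rho$. Hence, in this regime, the rate $L\Delta_f/(RI)$ is available on all networks with parameter $\rho$ exactly when $\rho\lesssim\sqrt{M/N}$.

*Remark* 4.8. Quadratics do not reveal this barrier. Take the averaging server, $I\ge C\log N/(1-\rho)$ and $\eta_l\le c(1-\rho)N/(ML\log N)$. Lemma E.3 gives $\mathbb E|P(\eta_lh)|<1$ for all $h\in(0,L]$. So on every common convex quadratic, AFGA converges almost surely without noise, and its expected gradient norm settles at $O(\sigma)$ with noise. On expanders with $N/M\gg\log^2N$, these rates reach far beyond the $\sqrt{N/M}/L$ at which Theorem 4.5 applies.

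*Remark* 4.9. In Theorem 4.6, the iterates lie in a bounded set. Multiplying the instance by a smooth cutoff outside a large ball makes its gradients bounded and multiplies $L$ by an absolute constant. The theorem thus also holds with bounded gradients, for some bound $G$ that we do not control. It restricts guarantees that do not deteriorate with $G$.

## 5 Clipping and the Limit of Re-sampling

**Clipped AFGA.** The ratchet needs large bursts, and a small change removes them. Replace each stochastic gradient $g$ by $\mathrm{clip}(g)=g\min\{1,\varepsilon/\|g\|\}$. Take no gradient steps in the last $n_0=\lceil\log(N/M)/(2(1-\rho))\rceil$ local steps of each round, and use the averaging server. Let $\tau=(3+\log(N/M))/(1-\rho)$.

**Theorem 5.1.** *Under Assumptions 4.1–4.3, if $\sigma+\sigma_g\le\varepsilon/4$, $I\ge2\tau$ and $\eta_l=1/(4pL\tau)$, then clipped AFGA satisfies*
$$\frac1{R(I-n_0)}\sum_{r\le R,\,t<I-n_0}\mathbb E\|\nabla f(\bar x_{r,t})\|\le\varepsilon+\frac{16\tau L\Delta_f}{\varepsilon RI}.$$

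**General re-sampling methods.** Consider any method in which, at each local step, every sampled client queries one gradient. Every client then receives arbitrary messages from at most $D$ fixed clients, counting itself. All information may be pooled after each round. The method is *zero-respecting* if a query or output uses only coordinates that are nonzero in some gradient that has reached its author.

**Theorem 5.2.** *Let $I\ge\log_2N$, and let $L\Delta_f/\varepsilon^2$ exceed an absolute constant. There is a noise-free instance with identical clients, satisfying Assumption 4.1, on which every zero-respecting method that outputs an $\varepsilon$-stationary point with probability above $1/10$ needs*
$$RI\ge c\,\frac{\log(N/M)}{\log(2D)}\cdot\frac{L\Delta_f}{\varepsilon^2}.$$

On bounded-degree expanders, Theorems 5.1 and 5.2 match. In the regime of Corollary 4.7, re-sampling thus costs a factor $\Theta(\log(N/M))$, while AFGA pays $\Theta(\sqrt{N/M})$.

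## 6 Conclusions and Future Works

On well-connected networks with small noise and enough local steps, the noise-free term of AFGA can be improved to $(1+\rho\sqrt{N/M})L\Delta_f/(RI)$, and in the worst case no further. The obstruction is a second-moment threshold that non-convexity makes binding on typical trajectories.

The lower bound has limitations. It needs positive noise and a large $\Delta_f$, and it loses a factor $1-\beta$. It handles AMSGrad by raising the dimension until the preconditioner is nearly constant. Our upper and lower bounds also do not match on poorly connected networks such as rings.

## A Proof of Theorem 4.5

**Preliminaries for the proof.** Dividing $f$ by $L$ reduces to $L=1$. Fix $K\ge1$ such that
$$\eta_l\le K,\qquad \tfrac1K\le\tilde s\eta_l\le K,\qquad \tfrac1K\le h\le1-\tfrac1K,\qquad \|a(\eta_lh)\|_2\ge1+3\sqrt\beta+\tfrac1K. \tag{4}$$
All constants in this appendix, including the threshold on $\Delta_f$, depend only on $W,M,I,\beta,\varepsilon,\sigma,\alpha$ and $K$.

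Every client holds the function (3), and $x_1=0$. The oracle adds independent noise to $\partial_yf$, equal to $\pm\sigma$ with probability $\pi/2$ each and to $0$ otherwise. Choose $\pi\in(0,1)$ with $(1-\pi)^{IM}(1+\frac1{2K})^2\ge1+\frac1K$.

The function $\Psi$ is smooth away from the origin and positively homogeneous of degree two. It is therefore $C_\Psi$-smooth for an absolute constant $C_\Psi$. Direct computation gives
$$|\Psi|\le y^2,\qquad|\partial_y\Psi|\le2|y|,\qquad\partial_w\Psi=y^4/(y^2+w^2)^{3/2}\ge0 .$$

Choose a constant $\delta>0$ so small that the following hold.

1. $\delta\le h/2$ and $h+(C_\Psi+3)\delta\le1$.
2. $\eta_l\delta I\le1/2$ and $\tilde s\eta_l\delta I\le(1-\beta)^2/4$.
3. If $h$ is replaced in $a(\eta_lh)$ by numbers within $2\delta$ of $h$, separately at each client and step, then $a$ changes by at most $1/(2K)$.

The third condition can be met because $(a-1-\beta)/(\tilde s\eta_l)$ is one of finitely many polynomials in $\eta_l$ and these numbers. For the same reason, $|a|\le C$.

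We have $f\ge0$ and $f(0)=\Delta_f$. Since $\Theta\ge0$ and $\Theta'$ is $1$-Lipschitz, $\Theta'^2\le2\Theta$, and so $H'^2\le2\delta H$. The Hessian of $\sqrt{H^2+\lambda^2u^2}$ therefore has norm at most $\max\{H'^2,\lambda^2\}/H+\delta$ almost everywhere. This is at most $3\delta$ once $\Delta_f\ge\lambda^2/\delta$. By condition 1, $f$ is $1$-smooth.

### A.1 Bounding the slope

For $u\ge0$,
$$\partial_uf=-\lambda\Big(1-\frac{\lambda u}{\sqrt{H^2+\lambda^2u^2}}\Big)\in[-\lambda,0).$$
Hence the $u$-components of $\Delta_r$ and $m_r$ lie in $[0,\eta_l\lambda I]$. Every iterate of round $r$ satisfies
$$0\le\lambda u\le vr,\qquad v:=\lambda^2IK/(1-\beta). \tag{5}$$
Moreover,
$$0\le\lambda u\le H(w)\quad\Longrightarrow\quad\|\nabla f\|\ge\lambda(1-1/\sqrt2)>\varepsilon. \tag{6}$$

### A.2 Bounding the ratchet

Let $A$ be zero or a power of two. For $w\ge A$ we have $0\le\Theta'(w)\le w-A$. An active client therefore moves from $w$ to a value $w'$ with
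$$w'-A\ge(1-\eta_l\delta)(w-A)+\eta_l\delta\,\partial_w\Psi. \tag{7}$$
An idle client satisfies (7) without the last term, and gossip takes convex combinations. So if $w_r\ge A$, then all iterates of round $r$ have $w\ge A$, and the $w$-component of $\Delta_r$ is at least $-\eta_l\delta I(w_r-A)$.

Write $d_r=w_r-A$ and $\xi=(1+\beta)/2$. If $d_r\ge0$ and $d_r\ge\xi d_{r-1}$, then (2) and condition 2 give
$$d_{r+1}\ge\Big(2\xi-\frac\beta\xi-\frac{(1-\beta)^2}4\Big)d_r\ge\xi d_r, \tag{8}$$
because $\xi-\beta/\xi=(1-\beta)^2/(4\xi)$. Both hypotheses hold at $r=1$ for $A=0$. For $A>0$, they hold at the first $r$ with $w_r\ge A$. Thus $w\ge0$ always, and **once $w_r\ge2^k$, all later iterates have $w\ge2^k$.**

Now suppose that $|y_r|\ge B\ge w_r$. At the first local step, every active client has $\partial_w\Psi\ge B/3$. Apply (7) with $A=0$ and use $(1-\eta_l\delta)^I\ge1/2$. The $w$-component of $\Delta_r$ is then at least
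$$-\eta_l\delta Iw_r+\frac{\eta_l\delta B}6Z,\qquad Z=\frac1M\sum_{i\in S_r}(W^I\Pi_{r,0}\mathbf 1)_i .$$
Since $Z\in[0,1]$ has mean $p$, we have $Z\ge p/2$ with probability at least $p/2$. The computation in (8) then yields
$$w_{r+1}\ge c_1B\ \text{ with conditional probability at least }p/2,\qquad c_1:=\tilde s\eta_l\delta p/12\le1. \tag{9}$$

### A.3 Bounding the amplifier

Let $c_2=\tilde s\eta_l\sigma/N$. Call round $r$ *aligned* if $\sqrt\beta\,|y_{r-1}|\le2|y_r|$. Call it *primed* if it is aligned and $|y_r|\ge c_2$.

**Ignition.** Given $S_r$, some client $j$ has $\omega_j:=\frac1M\sum_{i\in S_r}W_{ij}\ge1/N$. This client is active in the last local step with probability $p$. Its noise $\zeta$ then enters $y_{r+1}$ as the additive term $-\tilde s\eta_l\omega_j\zeta$. Given all other randomness, one of the values $\zeta=\pm\sigma$ makes $|y_{r+1}|\ge c_2$. So if $|y_r|<c_2$, round $r+1$ is primed with conditional probability at least $p\pi/2$.

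**Amplification.** Define the i.i.d. variables
$$g_r=\Big(|a_r|-3\sqrt\beta-\tfrac1{2K}\Big)_+\cdot\mathbb 1\{\text{all noise in round }r\text{ is zero}\}.$$
By (4) and the choice of $\pi$, $\mathbb Eg_r^2\ge1+1/K$.

Without noise, an active client multiplies its $y$ by $1-\eta_lh'$ for some $|h'-h|\le2\delta$. By condition 3, a noise-free round gives $y_{r+1}=a'y_r-\beta y_{r-1}$ with $|a'-a_r|\le1/(2K)$. If round $r$ is aligned and $g_r>0$, it follows that
$$|y_{r+1}|\ge(g_r+\sqrt\beta)\,|y_r|.$$
In particular, round $r+1$ is aligned.

The variable $g_r$ takes at most $n_1$ values, where $n_1$ depends only on $N$ and $I$. A product of $n$ copies thus takes at most $(n+1)^{n_1}$ values, while its second moment is at least $(1+1/K)^n$. So there are a constant $n$ and a value $\Lambda$ with
$$\Lambda^2\,\Pr(g_1\cdots g_n=\Lambda)\ge2 .$$
Since $\sqrt2\le\Lambda\le C$, this probability is at least $\Lambda^{-\theta}$ for a constant $\theta\in[0,2)$.

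Repeat this event $\lceil\log_\Lambda(B/c_2)\rceil$ times, or not at all if $B\le c_2$. From a primed round, $|y_r|$ then reaches any given $B\ge1$ within $C(1+\log B)$ rounds, with conditional probability at least $cB^{-\theta}$.

**Waiting.** If $|y_r|\ge c_2$ and round $r$ is not primed, then $|y_r|<|y_{r-1}|/2$. From any state, within $C(1+\log B)$ rounds we therefore meet a round that is primed, or has $|y_r|<c_2$, or has $|y_r|\ge B$.

### A.4 Merging the bounds

Take $B=2^k/c_1$ with $k\ge0$. Apply waiting, ignition, amplification and (9) in this order, skipping any step that is not needed. Whatever the history, $w_r$ reaches $2^k$ within the next $C(k+1)$ rounds with probability at least $c\,2^{-\theta k}$.

Let $r_k=\lfloor\delta4^k/(12v)\rfloor$, and let $E_k$ be the event that $w_r<2^k$ for all $r\le r_{k-1}$. Dividing these rounds into attempts gives, for large $k$,
$$\Pr(E_k)\le\exp\big(-c\,2^{(2-\theta)k}/(k+1)\big).$$
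Since $\theta<2$, there is a constant $k_0$ with $\sum_{k\ge k_0}\Pr(E_k)\le\alpha$. Take $\Delta_f\ge vr_{k_0-1}$, and suppose that no $E_k$ with $k\ge k_0$ occurs.

- For $r\le r_{k_0-1}$, we have $H\ge\Delta_f\ge vr$.
- For $r_{k-1}<r\le r_k$ with $k\ge k_0$, every iterate has $w\ge2^k$, so $H\ge\delta4^k/12\ge vr$.

By (5) and (6), no iterate is $\varepsilon$-stationary. $\square$

## B Proof of Theorem 4.6

Normalize $L=1$, and assume $\rho_->0$, since otherwise there is nothing to prove. We first treat linear servers.

Run one noise-free round on $hy^2/2$ from $y_r=1$. Over all sampling outcomes, the iterates form a finite list of polynomials in $z=\eta_lh$, each equal to $1$ at $z=0$. Add to the list $(1-P(z))/z$ for every outcome with nonconstant $P$.

The added polynomials are also nonzero at $0$. Indeed, $P(-z)$ has nonnegative coefficients. Its linear coefficient vanishes only if no active client has positive weight in the reported average, and then $P\equiv1$.

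Consequently, the function
$$\eta_l\mapsto\max_{h\in[1/4,1/2]}\ \min_{Q\text{ in the list}}|Q(\eta_lh)|$$
is continuous and positive on $[0,\eta_{\max}]$. Let $c_3>0$ be its minimum.

**Case 1: $\tilde s\eta_l\ge16/c_3$.** Take the maximizing $h$, the noise-free function $hy^2/2$, and $y_1=\sqrt{2\Delta_f/h}$. Either $a_r=1+\beta$, or $|a_r|\ge\tilde s\eta_lhc_3-2\ge2$. In both cases $|a_r|\ge1+\beta$, so $|y_r|$ is nondecreasing by induction. Every iterate has gradient norm at least $hc_3|y_1|\ge c_3\sqrt{\Delta_f/2}$. This exceeds $\varepsilon$ for large $\Delta_f$.

**Case 2: $\tilde s\eta_l<16/c_3$, and $\|a(\eta_lh)\|_2\ge5$ for some $h\in(0,1/2]$.** We have
$$3\le\tilde s\,\|1-P(\eta_lh)\|_2\le C\,\tilde s\eta_lh,$$
where $C$ depends only on $W,M,I,\eta_{\max}$. So $h$ and $\tilde s\eta_l$ are bounded below, and (4) holds with one $K$ throughout this case. Appendix A with $\alpha=1/10$ applies, with a common threshold on $\Delta_f$.

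**Case 3: $\|a(z)\|_2<5$ for all $z\in(0,\bar z]$, where $\bar z=\eta_l/2$.** Then $\tilde s\|1-P(z)\|_2\le7$ on this interval. Let $z_0=3/(\rho_-\sqrt p)$.

If $\bar z\ge z_0$, Lemma E.2 gives $\tilde s\bar z\le7z_0$. If $\bar z<z_0$, take $z=\min\{\bar z,1/(pI)\}$ and use
$$1-\mathbb EP(z)=1-(1-pz)^I\ge pzI/2 .$$
This gives $\tilde s\min\{p\bar zI,1\}\le14$, so either $\tilde sp\bar zI\le14$ or $\tilde s\bar z\le14z_0$. In all cases,
$$\tilde s\,p\,\eta_lI\le84\max\{1,\ I\sqrt p/\rho_-\}. \tag{13}$$

Take the noise-free function $\sqrt{\Delta_f^2+\lambda^2u^2}-\lambda u$, with $u_1=0$ and $\lambda=4\varepsilon$. It is $1$-smooth for $\Delta_f\ge\lambda^2$. As in A.1, $u_r$ is nondecreasing, and the iterates of round $r$ are at most $u_r+\eta_l\lambda I$. Also $0\le\mathbb E\Delta_r\le p\eta_l\lambda I$, so $\mathbb Eu_R\le Rsp\eta_l\lambda I$.

Let $\Delta_f\ge2\lambda^2\eta_{\max}I$. By (6), an $\varepsilon$-stationary iterate in the first $R$ rounds requires $\lambda u_R>\Delta_f/2$. By Markov's inequality, this has probability at most $2Rsp\eta_l\lambda^2I/\Delta_f$. By (13), this is at most $1/10$ for $R\le R_0$ with $c=1/30000$.

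**The AMSGrad server.** Let $f$ be the instance above for $s=\eta/\sqrt{\epsilon_0}$. Let $U$ repeat each coordinate $n$ times and scale it by $n^{-1/2}$, so that $U^\top U=\mathrm{Id}$. Give every client the function $f(U^\top\cdot)$, and map the noise and the initial point by $U$. Smoothness, variance and initial gap are unchanged.

The iterates stay in the range of $U$. Their coefficients follow AFGA on $f$ with $\hat v_r$ replaced by $\hat v_r/n$. The first $R_0$ rounds have finitely many outcomes, and for each of them the iterates converge to those of the linear server as $n\to\infty$. The strict inequalities $\|\nabla f\|>\varepsilon$ therefore persist for large $n$. $\square$

## C Proof of Theorem 4.4

Fix a round and drop its index. Put $\vartheta=\gamma L\chi\le1/32$, and define
$$\Xi_t=\mathbb E\frac1N\sum_i\|x^i_t-\bar x_t\|^2,\qquad e_t^2=\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad b_t^2=\mathbb E\frac1N\sum_i\|\nabla f_i(x^i_t)\|^2+\sigma^2 .$$
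Then $b_t^2\le2(L^2\Xi_t+e_t^2+\nu^2)$. Let $A=\sum_{t<I}e_t^2$ and $A'=A+I\nu^2$.

### C.1 Bounding the consensus error

Split the step in (1) into its conditional mean and a centered part. The centered part has mean square at most $\eta_l^2pb_t^2$, averaged over clients. Hence
$$\Xi_{t+1}\le\rho^2\big[(\sqrt{\Xi_t}+\gamma b_t)^2+\gamma^2b_t^2/p\big]\le\rho\,\Xi_t+(1-\rho)\gamma^2\chi^2b_t^2 .$$
Substituting the bound on $b_t^2$ gives
$$\Xi_{t+1}\le\tfrac{1+\rho}2\,\Xi_t+2(1-\rho)\gamma^2\chi^2(e_t^2+\nu^2).$$
Since $\Xi_0=0$, we obtain
$$\sum_{t<I}\Xi_t\le4\gamma^2\chi^2A',\qquad\sum_{t<I}b_t^2\le4A',\qquad\Xi_I\le4\gamma^2\chi^2\Big(\max_{t<I}e_t^2+\nu^2\Big). \tag{14}$$

### C.2 Bounding the server step

We have $\bar x_{t+1}=\bar x_t-\gamma\hat g_t$, where $\hat g_t$ averages the $M$ active stochastic gradients. Since $\mathbb E\|\hat g_t\|^2\le b_t^2$, smoothness gives $|e_{t+1}-e_t|\le\gamma Lb_t$.

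Each $t<I$ lies in a window of $n=\lceil\chi\rceil$ consecutive indices below $I$, and $n\le2\chi$. Compare $e_t$ with the smallest value in that window. By Cauchy–Schwarz and (14),
$$e_t^2\le\frac{2A}n+2\gamma^2L^2n\sum_{k<I}b_k^2\le\frac{2A+16\vartheta^2A'}\chi .$$
The model $x_{r+1}$ is an unbiased sample mean of the local models. By Lemma E.1,
$$\mathbb Ef(x_{r+1})-\mathbb Ef(\bar x_I)\le\frac{L\,\Xi_I}{2M}\le\frac\gamma M\big(4\vartheta A+32\vartheta^3A'+2\gamma L\chi^2\nu^2\big). \tag{15}$$

### C.3 Merging the bounds

The conditional mean of $\hat g_t$ is $\frac1N\sum_i\nabla f_i(x_t^i)$. By Lemma E.1, its expected conditional variance is at most $b_t^2/M$. Smoothness and $\gamma L\le1$ give
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\gamma2e_t^2+\frac{\gamma L^2}2\Xi_t+\frac{L\gamma^2}{2M}b_t^2 .$$
Sum over $t$, then apply (14) and (15). The coefficient of $\gamma A$ is at most $-\frac12+6\vartheta+2\vartheta^2+32\vartheta^3\le-\frac14$. Therefore
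$$\mathbb Ef(x_{r+1})-\mathbb Ef(x_r)\le-\frac\gamma4A+\gamma I\nu^2\Big[3\vartheta^2+\frac{2L\gamma}M\Big(1+\frac{\chi^2}I\Big)\Big].$$
Summing over rounds proves the first claim. The second follows from $1\le\chi\le I$. $\square$

## D Proofs for Section 5

*Proof of Theorem 5.1.* Here $\gamma L\tau=1/4$. The matrix of clipped gradients at any step has at most $M$ nonzero rows, each of norm at most $\varepsilon$. Its mean row norm is at most $p\varepsilon$, and its root-mean-square row norm is at most $\sqrt p\,\varepsilon$.

Unroll (1) and use $\rho^{n_0}\le\sqrt p$. At every step, surely,
$$\frac1N\sum_i\|x^i_t-\bar x_t\|\le\gamma\varepsilon\sum_{k\ge1}\min\{2,\rho^k/\sqrt p\}\le\gamma\varepsilon\tau .$$
At $t=I$ only terms with $k>n_0$ occur, so the root-mean-square deviation is also at most $\gamma\varepsilon\tau$. The server step thus increases $\mathbb Ef$ by at most
$$\tfrac L2(\gamma\varepsilon\tau)^2=\gamma\varepsilon^2\tau/8\le\gamma\varepsilon^2(I-n_0)/8 .$$

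Let $g=\|\nabla f(\bar x_t)\|$. Clipping is $1$-Lipschitz. So the conditional mean of the averaged clipped gradient is within $\sigma+\sigma_g+L\gamma\varepsilon\tau\le\varepsilon/2$ of $\mathrm{clip}(\nabla f(\bar x_t))$. Since $\|\bar x_{t+1}-\bar x_t\|\le\gamma\varepsilon$, each gradient step satisfies
$$\mathbb E_tf(\bar x_{t+1})-f(\bar x_t)\le-\gamma g\Big(\min\{g,\varepsilon\}-\frac\varepsilon2\Big)+\frac{L\gamma^2\varepsilon^2}2\le-\frac{\gamma\varepsilon g}2+\frac{3\gamma\varepsilon^2}8 .$$
Pure gossip steps leave $\bar x_t$ unchanged. Summing, and using $I-n_0\ge I/2$, proves the claim. $\square$

*Proof of Theorem 5.2.* Carmon et al. (2020) construct an $L$-smooth $f$ on $\mathbb R^T$, with $T\ge cL\Delta_f/\varepsilon^2$ and $f(0)-\inf f\le\Delta_f$, that has two properties.

- If $x$ is supported on the first $k$ coordinates, then $\nabla f(x)$ is supported on the first $k+1$.
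- If $x_T=0$, then $\|\nabla f(x)\|>\varepsilon$.

Give this function to every client. A *path* picks one client per local step, each able to send to the next. The number of coordinates revealed in round $r$ is at most the largest number $n_r$ of active clients on a path.

There are at most $ND^I$ paths and $2^I$ subsets of steps, and the sampling is independent across steps. So $\Pr(n_r\ge n)\le N(2D)^Ip^n$. Using $p\le1/2$ and $I\ge\log_2N$,
$$\mathbb En_r\le\frac{\log N+I\log(2D)}{\log(1/p)}+2\le\frac{4I\log(2D)}{\log(N/M)} .$$
Success requires $\sum_{r\le R}n_r\ge T$. Markov's inequality completes the proof. $\square$

## E Supporting Lemmas

**Lemma E.1** (Sampling). *If $\xi_j$ indicates membership in a uniform $M$-subset, then for any vectors $v_j$,*
$$\mathbb E\Big\|\sum_j(\xi_j-p)v_j\Big\|^2=c_N\Big(\sum_j\|v_j\|^2-\frac1N\Big\|\sum_jv_j\Big\|^2\Big),\qquad c_N=p\,\frac{N-M}{N-1}\in[p/2,\,p].$$

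*Proof.* Expand the square, using $\operatorname{Var}\xi_j=p(1-p)$ and $\operatorname{Cov}(\xi_i,\xi_j)=-p(1-p)/(N-1)$. $\square$

**Lemma E.2** (Moments of the multiplier). *We have $\mathbb EP(z)=(1-pz)^I$. If $4^I\ge8M$ and $z\ge z_0=3/(\rho_-\sqrt p)$, then $\|P(z)\|_2\ge2z/z_0$ and $\|1-P(z)\|_2\ge z/z_0$.*

*Proof.* The mean follows from independence. Let $X_0=\mathbf 1$ and $X_{t+1}=W(\mathrm{Id}-z\Pi_t)X_t$. Apply Lemma E.1 with $v_j=(X_t)_jWe_j$. Since $\|We_j\|^2\ge\rho_-^2+1/N$ and $\|WX_t\|\le\|X_t\|$,
$$\mathbb E\|X_{t+1}\|^2\ge z^2c_N\rho_-^2\,\mathbb E\|X_t\|^2\ge4(z/z_0)^2\,\mathbb E\|X_t\|^2 .$$
Applying Lemma E.1 to $S_r$ gives
$$\mathbb EP^2\ge\frac{\mathbb E\|X_I\|^2}{2MN}\ge\frac{4^I(z/z_0)^{2I}}{2M}\ge4(z/z_0)^2 .$$
The last claim follows from the triangle inequality. $\square$

**Lemma E.3** (First moment). *There are absolute constants $c,C>0$ such that $\mathbb E|P(z)|<1$ whenever $I\ge C\log N/(1-\rho)$ and $0<pz\le c(1-\rho)/\log N$.*

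*Proof.* Let $b=pz$, $q=1-b/2$ and $\kappa_k=\min\{2,\sqrt N\rho^k\}$. Then $\kappa_k$ bounds the $\ell_1$ operator norm of $W^k-J$. Splitting the sum at $k=\lceil\log N/(1-\rho)\rceil$ shows that
$$\Gamma:=\sum_{k\ge1}\kappa_kq^{-k}=O\big(\log N/(1-\rho)\big).$$
For suitable $c$ and $C$, we thus have $b\Gamma\le1/4$ and $I>4\Gamma$.

With $X_t$ as in Lemma E.2, let $\mu_t=\mathbb E|\bar x_t|$ and $d_t=\mathbb E\frac1N\sum_i|x^i_t-\bar x_t|$. Unrolling the recursion gives
$$d_t\le b\sum_{k=1}^t\kappa_k(\mu_{t-k}+d_{t-k}),\qquad\mu_{t+1}\le(1-b)\mu_t+bd_t .$$
By induction, $\mu_t\le q^t$ and $d_t\le2b\Gamma q^t\le q^t/2$. Hence
$$\mathbb E|P(z)|\le\mu_I+d_I\le\exp\big(b(2\Gamma-I/2)\big)<1 .\qquad\square$$
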